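# Lower Bounds for Sparsifying and Kernelizing Directed Multicuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheriyan, Karloff, and Rabani (2001) showed that in a directed network with capacities at least one, the minimum multicut is bounded by a polynomial in the maximum multicommodity flow, however large the network may be. For undirected networks, later work on sparsifiers and kernels went further: the network itself can be replaced by a small one. We show that this fails for directed networks, even acyclic ones, and even if large errors are allowed.

First, there are $k$-commodity networks with unit-capacity terminals for which every constant-quality flow sparsifier or multicut sparsifier has $2^{2^{\Omega(\sqrt{\log k})}}$ vertices. Sparsifiers of polynomial size must, in the worst case, lose a factor $k^{\Omega(1)}$. These bounds are unconditional. Second, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, Directed Multicut with budget $p$ has no $2^{\log^{1-\epsilon}p}$-approximate kernel of size polynomial in $p+k$, for any fixed $\epsilon>0$.

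## 1 Introduction

Let $G$ be a *network*: a digraph with positive arc capacities $c$ and with $k$ *commodities*, which are pairs of *terminals* $(s_i,t_i)$. A *multicut* is a set of arcs that meets every $s_i\to t_i$ path, for every $i$. We write $C(G)$ for the least capacity of a multicut and $F(G)$ for the largest total value of a multicommodity flow. Always $F(G)\le C(G)$, with equality when $k=1$.

For many commodities, the first nontrivial bounds in the other direction are due to Cheriyan, Karloff, and Rabani [5]. Their basic theorem is that $C(G)\le108F(G)^3$ when all capacities are at least one, and Gupta [13] lowered the bound to $O(F(G)^2)$. The size of the network appears in neither bound. One may therefore hope that a network with a small multicut is essentially a small network, and can be replaced by one of polynomial size at little loss. In the undirected case, statements of this kind are the subject of vertex sparsification and kernelization.

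This paper proves that the directed case is different. We consider two ways to make the question precise. In the first, the small network must serve for every choice of commodities, but it need not be easy to find.

For $I\subseteq\{1,\dots,k\}$, let $G_I$ be $G$ with only the commodities in $I$. Let $H$ be any network with the same terminals and commodities as $G$. It may have other vertices, and arbitrary real capacities. We call $H$ a *flow sparsifier of quality $Q$* if
$$F(G_I)\le F(H_I)\le Q\,F(G_I)\quad\text{for all }I,$$
and a *multicut sparsifier of quality $Q$* if the same holds with $C$ in place of $F$. The customary definition of a flow sparsifier, which asks that the congestion of every demand be preserved, implies ours.

**Theorem 1** *There is a constant $\gamma>0$ such that the following holds for all large $k$ and all $Q$ with $2\le Q\le k^{\gamma}$. Let*
$$\mu=\min\Big\{\frac{\log k}{\log Q},\ \sqrt{\log k}\Big\}.$$
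*There is an acyclic unit-capacity network with at most $k$ commodities, each terminal being incident with one arc, for which every flow sparsifier and every multicut sparsifier of quality $Q$ has at least $k^{2^{\gamma\mu}}$ vertices.*

For constant $Q$, this exceeds every quasi-polynomial in $k$. For $Q=k^\delta$ with fixed $0<\delta\le\gamma$, it is $k^{2^{\gamma/\delta}}$. Quality $k$ is trivial to achieve for such networks, by joining each connected pair with a unit arc. So the best quality that polynomial size can guarantee is $k^{\Theta(1)}$. The proof is a counting argument, and it gives the same worst-case lower bound on the number of bits in any data structure that returns, given $I$, a number between $F(G_I)$ and $Q\,C(G_I)$.

In the second version of the question, the commodities are fixed, but the small instance must be computed in polynomial time. This is the setting of the approximate kernels of Lokshtanov, Panolan, Ramanujan, and Saurabh [18]. The input is a network and a budget $p$. An $\alpha$-approximate kernel reduces it to a small instance. From an optimal solution of that instance, it then recovers a multicut of capacity at most $\alpha C(G)$, provided that $\alpha C(G)\le p$.

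**Theorem 2** *Fix $0<\epsilon<1$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, Directed Multicut has no $2^{\log^{1-\epsilon}p}$-approximate kernel of size $(p+k)^{O(1)}$, even on acyclic unit-capacity networks.*

In particular, every constant ratio and every polylogarithmic ratio is excluded. The ratio cannot be raised to $p$, since Gupta's algorithm achieves that ratio, for large $p$, without any kernel.

Both theorems come from one construction, in which the set of active commodities acts as an address into a large binary tree. The commodities can be kept out of every subtree that does not contain the addressed leaf by cutting a few arcs, each shared by many of them. On the way to the addressed leaf they hardly share any arcs. The optimum is therefore governed by what is stored at that leaf. For Theorem 1 we store a bit. For Theorem 2 we store a hard instance, and we also make the address hard to compute.

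We close the introduction with an account of earlier work, on which the proofs do not depend except where stated.

In terms of the number $n$ of vertices, the worst ratio $C/F$ is at least $\tilde\Omega(n^{1/7})$, by Chuzhoy and Khanna [8], and at most $n^{1/3+o(1)}$, by Bodwin and Samborska [4]. These bounds do not settle our questions, since a small network can have a large ratio.

For undirected networks, Leighton and Moitra [17] obtain flow sparsifiers of quality $O(\log k/\log\log k)$ on the terminals alone. For unit capacities and total terminal degree $\kappa$, Chuzhoy [7] obtains constant quality with $\kappa^{O(\log\log\kappa)}$ vertices. Wahlström [21] preserves all multicut values exactly in quasi-polynomial size, and this was recently improved to $\kappa^6+\kappa$ edges [22]. In digraphs, Kratsch and Wahlström [16] show that $O(\kappa^3)$ vertices contain a minimum cut between every two *sets* of terminals. Theorem 1 shows that none of these results extends to directed networks with many commodities, even approximately. We know of no earlier superpolynomial lower bound for unrestricted sparsifiers of constant quality.

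Cygan, Kratsch, Pilipczuk, Pilipczuk, and Wahlström [11] rule out *exact* polynomial kernels for Directed Multicut, under the assumption of Theorem 2. Chitnis and Feldmann [6] rule out parameterized approximation within factors below $59/58$, assuming Gap-ETH. The usual way to prove a kernel lower bound lets the solution select one of many instances by blocking all the others. This meets an obstacle at ratio 2, because the union of two selections blocks everything. Our proof avoids the obstacle by leaving the solution no choice of instance.

Several ingredients are borrowed. The addresses are encoded with the local decoding of low-degree polynomials along lines [2, 15]. Commodities are kept apart by directions in convex position, as in Hesse [14] and Coppersmith and Elkin [10]; see [3, 8] for related uses in flow-cut gaps. Section 4.2 combines the covering argument of Fortnow and Santhanam [12], in the oracle form of Dell and van Melkebeek [9], with a nondeterministic version of the advice argument for membership comparable sets [1, 19].

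## 2 Preliminaries

Logarithms are to base 2, and $[a]=\{1,\dots,a\}$. For a set $Y$ of arcs, $c(Y)$ is its total capacity. By linear programming duality, $F(G)$ is the minimum of $\sum_e c(e)x(e)$ over lengths $0\le x(e)\le1$ that give every $s_i\to t_i$ path length at least one.

We describe our networks with integer capacities and allow parallel arcs. Replacing each arc of capacity $c$ by $c$ disjoint paths of two unit arcs changes neither $F$ nor $C$.

We use only the following property of an $\alpha$-approximate kernel of polynomial size.

* A polynomial-time algorithm maps $(G,p)$ to a string $z$ of length $(p+k)^{O(1)}$.
* Each $z$ has a *reply* $\rho(z)$, of length polynomial in that of $z$. The function $\rho$ is arbitrary.
* A second polynomial-time algorithm, given $(G,p)$ and $\rho(z)$, outputs a multicut of capacity at most $p$ whenever $C(G)\le p/\alpha(p)$.

For a kernel in the sense of [18], $z$ is the reduced instance and $\rho(z)$ is a fixed optimal solution of it. Thus Theorem 2 also applies to approximate compression into any other problem.

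Theorem 2 uses one substantial outside result. It is the gap reduction by which Chuzhoy and Khanna prove that Directed Multicut is hard to approximate unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. We state it for arc capacities.

**Theorem 3 ([8])** *For every $\epsilon>0$ there is a randomized polynomial-time algorithm that maps a Boolean formula of sufficiently large length $n$ to an acyclic network $H$ and a positive integer $\theta$. The capacities and $\theta$ are polynomially bounded integers. If the formula is satisfiable, then $C(H)\le\theta$. If it is not, then $C(H)\ge2^{\log^{1-\epsilon}n}\,\theta$ with probability at least $1/2$.*

## 3 Constructions and bounds for sparsifiers

### 3.1 Sets that reveal their address

Fix a prime $q$ and positive integers $r$ and $t$ with $t\le\lfloor\log q\rfloor\binom{2r}{r}$. Put $\sigma=q^{2r}$. An *address* is a string $j\in\{0,1\}^t$. A *type* is an element of $\Omega=\mathbb F_q^{2r}\times\mathbb F_q$, so there are $q\sigma$ types.

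**Lemma 4** *There are sets $S_j\subseteq\Omega$ of size $\sigma$, one for each address $j$, and families $\mathcal X(l,\beta)$ of at most $q^{3r}$ subsets of $\Omega$, one for each $l\in[t]$ and $\beta\in\{0,1\}$, such that for all $j$ and $l$:*

1. *$S_j$ is the union of $\sigma/q$ members of $\mathcal X(l,j_l)$;*
2. *$S_j$ meets every member of $\mathcal X(l,1-j_l)$ in at most $r$ types.*

**Proof.** Pad $j$ with zeros and split it into blocks of $\lfloor\log q\rfloor$ bits, one for each $r$-element set $A\subseteq[2r]$. Read block $A$ as an integer $j_A<q$. Define
$$f_j(v)=\sum_A j_A\prod_{i\in A}v_i,\qquad S_j=\{(v,f_j(v)):v\in\mathbb F_q^{2r}\}.$$

Suppose that bit $l$ lies in block $A$. The lines parallel to the indicator vector $\mathbf 1_A$ partition $\mathbb F_q^{2r}$ into $\sigma/q$ parts. Let $\mathcal X(l,\beta)$ consist of the sets $\{(v,f_{j'}(v)):v\in L\}$, where $L$ is such a line and $j'_l=\beta$. Property 1 is immediate.

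The univariate polynomial $y\mapsto f_j(v+y\mathbf 1_A)$ has degree at most $r$. Hence $|\mathcal X(l,\beta)|\le q^{2r-1}q^{r+1}=q^{3r}$. The monomial indexed by $A'$ contributes degree at most $|A\cap A'|$ in $y$, so the coefficient of $y^r$ is exactly $j_A$. If $j'_l\ne j_l$, the restrictions of $f_j$ and $f_{j'}$ to $L$ are therefore distinct polynomials, and they agree on at most $r$ points. ∎

### 3.2 The addressing network

Fix also positive integers $m$ and $w$. A *gadget* is an acyclic capacitated digraph with $m$ designated entry vertices and $m$ designated exit vertices, both indexed by $[m]$. A *junction* is the gadget consisting of one arc of capacity $w$; every entry is its tail and every exit is its head.

A *station* consists of a gadget, a set of types, an integer *time*, and a *node*, which is a binary string of length at most $t$. Put $T=tq^{3r}+1$. There are three kinds of stations.

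* For each type $\omega$ there is a *root station*, with type set $\{\omega\}$, time $0$, and the empty string as its node.
* For each $l\in[t]$, each $u\in\{0,1\}^l$, and each $X\in\mathcal X(l,1-u_l)$, there is a *junction station*, with type set $X$ and node $u$. Its gadget is a junction. The junction stations at node $u$ receive distinct times in the interval $((l-1)q^{3r},\,lq^{3r}]$.
* For each address $j$ and each type $\omega$ there is a *leaf station*, with type set $\{\omega\}$, time $T$, and node $j$.

The gadgets of the root and leaf stations will be chosen later.

Let $D=mq\sigma$ and $R=(TD^2)^2$. Give the pairs $(\omega,i)\in\Omega\times[m]$ distinct *slopes* in $[D]$. The commodities are the $DR$ triples
$$\lambda=(\omega,i,x),\qquad \omega\in\Omega,\quad i\in[m],\quad x\in[TD^2]^2 .$$
We call $\omega$ the type of $\lambda$ and $i$ its index. If $a$ is the slope of $(\omega,i)$, the *position* of $\lambda$ at time $\tau\in\{0,\dots,T\}$ is $x+\tau(a,a^2)$. All positions lie in the square $[2TD^2]^2$, which has $4R$ points. A commodity is determined by its slope and its position at any one time.

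The network contains a separate copy of each station's gadget at each point of the square. A commodity $\lambda$ whose type belongs to a station *uses* the copy located at the position of $\lambda$ at that station's time. The *itinerary* of $\lambda$ towards address $j$ lists, in order of time, the copies that $\lambda$ uses at stations whose node is a prefix of $j$. It starts with a root copy and ends with a leaf copy.

Finally, each commodity $\lambda=(\omega,i,x)$ receives new terminals $s_\lambda,t_\lambda$ and its own arcs, called *links*. For each itinerary of $\lambda$, there is a link from $s_\lambda$ to entry $i$ of the first copy, from exit $i$ of each copy to entry $i$ of the next, and from exit $i$ of the last copy to $t_\lambda$. Links have a large capacity, specified later. Time increases along every link between copies, so the network is acyclic.

**Lemma 5** *Let $\lambda$ have index $i$. Every $s_\lambda\to t_\lambda$ path visits exactly the copies on some itinerary of $\lambda$, and it crosses each of them from entry $i$ to exit $i$. Moreover, for each address $j$:*

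1. *There is a set of junction arcs, of capacity at most $4t\sigma Rw/q$, that meets every itinerary towards an address other than $j$ of every commodity with type in $S_j$.*
2. *Each junction arc lies on the itineraries towards $j$ of at most $rm$ commodities with type in $S_j$.*

**Proof.** Let $a$ be the slope of $\lambda$. Suppose that the $\nu$th link between copies on the path belongs to a commodity of slope $a_\nu$ and advances the time by $\tau_\nu>0$. It then changes the position by $\tau_\nu(a_\nu,a_\nu^2)$. The first and last copies on the path are used by $\lambda$, at times $0$ and $T$. Hence
$$\sum_\nu\tau_\nu=T,\qquad\sum_\nu\tau_\nu a_\nu=Ta,\qquad\sum_\nu\tau_\nu a_\nu^2=Ta^2 .$$
It follows that $\sum_\nu\tau_\nu(a_\nu-a)^2=0$, so every $a_\nu$ equals $a$. The path therefore keeps to the positions of $\lambda$, and all its links belong to $\lambda$.

Along a link, the node of the earlier station is a prefix of the node of the later one. So all nodes on the path are prefixes of the final node $j'$. Two itineraries of $\lambda$ that contain the same copy agree up to that copy. Hence every link between copies on the path joins consecutive copies of the itinerary towards $j'$. This proves the first assertion.

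For part 1, let $l\in[t]$ and $u=(j_1,\dots,j_{l-1},1-j_l)$. The junction stations at $u$ correspond to the members of $\mathcal X(l,j_l)$. By Lemma 4, some $\sigma/q$ of them cover $S_j$. Take all $4R$ copies of these stations, for every $l$. Every address other than $j$ has one of these nodes $u$ as a prefix, so the chosen arcs suffice.

For part 2, a junction station whose node is a prefix of $j$ has its type set in some $\mathcal X(l,1-j_l)$. This set contains at most $r$ types of $S_j$. Each copy is used by at most one commodity of each slope. ∎

### 3.3 The proof of Theorem 1

Recall that we are given $k$ and $2\le Q\le k^\gamma$, that $\mu=\min\{\log k/\log Q,\sqrt{\log k}\}$, and that we want a network all of whose sparsifiers of quality $Q$ have at least $k^{2^{\gamma\mu}}$ vertices.

**Proof of Theorem 1.** Take $\gamma=1/5000$ and $r=\lfloor\mu/200\rfloor$. For large $k$ we have $r\ge25$. Choose a prime $q$ with $\frac12k^{1/(23r)}\le q\le k^{1/(23r)}$, and let $t=\lfloor\log q\rfloor\binom{2r}{r}$. Then
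$$\log(2q)\ \ge\ \frac{8\log k}{\mu}\ =\ 8\max\{\log Q,\sqrt{\log k}\}.$$
Thus $Q\le(2q)^{1/8}$ and $4^r\le(2q)^{1/800}$. Since $t\le4^r\log q$, for large $k$ we have
$$q>8rtQ.\tag{1}$$
Also $t\ge2^r(\log k)/(24r)$. Using $2^{r/2}\ge72r$ and $r\ge\mu/400$, we get
$$2^{t/3}\ \ge\ k^{2^{r/2}}\ \ge\ k^{2^{\gamma\mu}}.\tag{2}$$

For each table of bits $B=(B_j)_{j\in\{0,1\}^t}$ we define a network $G^B$. It is the addressing network with $m=w=1$ and links of capacity $k$. Each root gadget is a unit arc from its entry to its exit. A leaf gadget at node $j$ is such an arc if $B_j=1$, and is two isolated vertices if $B_j=0$. We move each terminal to the far end of a new pendant arc of capacity one.

By (1), $T\le q^{4r}$. Also $D\le q^{3r}$, so there are $DR\le q^{23r}\le k$ commodities. The pendant arcs ensure that $C(G^B_I)\le k$ for all $I$.

Let $I(j)$ be the set of the $\sigma R$ commodities with type in $S_j$. If $B_j=0$, the arcs in part 1 of Lemma 5 form a multicut for $I(j)$. If $B_j=1$, each commodity in $I(j)$ can send $1/r$ units along its itinerary towards $j$, and this is feasible by part 2. With $C_0=4t\sigma R/q\ge1$, inequality (1) gives
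$$B_j=0\ \Rightarrow\ C(G^B_{I(j)})\le C_0,\qquad B_j=1\ \Rightarrow\ F(G^B_{I(j)})\ge\frac{\sigma R}{r}>2QC_0.\tag{3}$$
So any estimate between $F(G^B_{I(j)})$ and $Q\,C(G^B_{I(j)})$ determines $B_j$. A data structure giving such estimates must distinguish all tables, and hence needs $2^t$ bits for some table.

It remains to deal with real capacities. Let $N=\lfloor2^{t/3}\rfloor\ge k$. Suppose that every $G^B$ has a flow sparsifier or a multicut sparsifier $H$ of quality $Q$ with at most $N$ vertices. Merge parallel arcs and pad $H$ to exactly $N$ vertices, numbering the terminals first. The values of $H$ that are being used, $F(H_I)$ or $C(H_I)$, are at most $Qk<k^2$. They do not change if every capacity above $k^2$ is lowered to $k^2$.

Now round every capacity up to a multiple of $N^{-2}$. The total capacity grows by at most one, and so does each value $F(H_I)$ or $C(H_I)$. By (3), the rounded value for $I(j)$ is at most $QC_0+1\le2QC_0$ if $B_j=0$, and it exceeds $2QC_0$ otherwise.

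Hence $B$ is determined by the rounded network and one bit naming the kind of sparsifier. These take at most
$$1+N^2\lceil\log(N^2k^2+1)\rceil<N^3\le2^t$$
bits, a contradiction. So for some $B$, every sparsifier of either kind has more than $N$ vertices. Together with (2), and the replacement of links by unit arcs as in Section 2, this proves the theorem. ∎

**Remark.** Suppose that a set $Z$ of arcs contains a $Q$-approximate minimum multicut of $G_I$ for every $I$. Keep the terminals and the arcs of $Z$, and record reachability in $G-Z$ by arcs of very large capacity. The result is a multicut sparsifier with at most $2|Z|+2k$ vertices. Thus the cut-covering lemma of [16] has no analogue of quasi-polynomial size for directed multicuts, even up to a constant factor.

## 4 Approximate kernels must be large

In this section $n$ is the length of a formula. For $x\in\{0,1\}^n$, let $\chi(x)=1$ if $x$ encodes a satisfiable formula, and $\chi(x)=0$ otherwise. We apply $\chi$ to tuples coordinatewise.

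### 4.1 Gadgets that are hard to cut even partially

We first put Theorem 3 into a more convenient form.

**Lemma 6** *Fix $0<\epsilon<1$. For all large $n$ and every positive integer $\Gamma\le2^{\log^{1-\epsilon}n}$, there are positive integers $m,\theta$ and a circuit mapping each $x\in\{0,1\}^n$ to an acyclic $m$-commodity network $H(x)$ with integer capacities, such that:*

1. *if $\chi(x)=1$, then $C(H(x))\le\theta$;*
2. *if $\chi(x)=0$, then every arc set $Y$ disconnects at most $\big(\frac1{10}+\frac{c(Y)}{\Gamma\theta}\big)m$ commodities.*

*The numbers $m$ and $\theta$, the capacities, and the circuit size are bounded by a polynomial in $n$ that depends only on $\epsilon$.*

**Proof.** Apply Theorem 3 with $\epsilon/2$, so that its gap is at least $16\Gamma$. Let $\theta_0$ be a polynomial upper bound on the threshold it outputs. If a run outputs the threshold $\theta'$, multiply its capacities by $\lfloor\theta_0/\theta'\rfloor$. The two cases become $C\le\theta_0$ and, with probability at least $1/2$, $C\ge8\Gamma\theta_0$.

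Take the disjoint union of $100n$ independent runs, and put $\theta_1=100n\theta_0$. If $\chi(x)=1$, the union has $C\le\theta_1$. If $\chi(x)=0$, Hoeffding's inequality shows that at least $25n$ runs succeed, except with probability less than $2^{-n}$. In that event $C\ge2\Gamma\theta_1$. Fix random bits that work for all $x$. By repeating commodities, we may assume that the union has the same number $m_0$ of commodities for every $x$.

Take $40m_0$ disjoint copies of the union, and put $\theta=40m_0\theta_1$. Choose a prime $P$ between $40m_0$ and $80m_0$, and a map $g:\mathbb F_P\to[m_0]$ that takes every value at least $P/(2m_0)$ times. The commodities of $H(x)$ are the $m=P^2$ pairs $(a,b)\in\mathbb F_P^2$, each with a new source and a new sink. For every $\nu\in[40m_0]$, join the source of $(a,b)$ to the source of commodity $g(a+b\nu)$ in copy $\nu$, and join the sink of that commodity to the sink of $(a,b)$. These arcs have capacity $\Gamma\theta$.

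Multicuts of all the copies together form a multicut of $H(x)$, which gives property 1. For property 2 we may assume $c(Y)<\Gamma\theta$. Then $Y$ contains no new arc, and at least $20m_0$ copies have a commodity that $Y$ does not disconnect. Mark one such commodity in each of these copies.

For a uniformly random $(a,b)$, let $W$ be the number of marked commodities to which $(a,b)$ is joined. It is a sum of pairwise independent indicators, and $\mathbb EW\ge10$. By Chebyshev's inequality, $\Pr[W=0]\le1/10$. If $W>0$, then $(a,b)$ remains connected. ∎

### 4.2 Tables with a hidden address

Consider the following task. We are given $t$ formulas $\psi=(\psi_1,\dots,\psi_t)$, the number $h$ of satisfiable ones among them, and a *table* $\phi=(\phi_j)_{j\in\{0,1\}^t}$ of formulas. All formulas have length $n$. We must decide whether the entry at address $\chi(\psi)$ is satisfiable. Two short questions to an oracle suffice. The next lemma says that one short question is unlikely to. We write $\mathrm{wt}(j)$ for the number of ones in $j$.

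**Lemma 7** *Suppose that for every large $n$ there are positive integers $t,s$ with $2^t\le n^{O(1)}$ and $\binom{t}{\lfloor t/2\rfloor}\ge3(s+1)$, circuits $\mathcal A,\mathcal B$ of size $n^{O(1)}$, and a function $\rho$ whose values have length $n^{O(1)}$, such that:*

1. *$\mathcal A(\psi,h,\phi)$ is a string of length at most $s$, for all $\psi$, all $\phi$, and all $0\le h\le t$;*
2. *if $j=\chi(\psi)$, $h=\mathrm{wt}(j)$, and $z=\mathcal A(\psi,h,\phi)$, then $\mathcal B(\psi,h,\phi,\rho(z))=\chi(\phi_j)$.*

*Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

**Proof.** We construct a nondeterministic circuit of polynomial size that accepts exactly the $x\in\{0,1\}^n$ with $\chi(x)=0$. Define
$$\Pi(\psi,j,z)=\{x:\ \text{some table }\phi\text{ has }\phi_j=x\text{ and }\mathcal A(\psi,\mathrm{wt}(j),\phi)=z\}.$$
Membership in this set has a witness of polynomial size, namely $\phi$.

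*Step 1.* Start with $U=\{x:\chi(x)=0\}$. As long as $U$ is nonempty and some set $\Pi(\psi,\chi(\psi),z)$ contains at least half of $U$, record $(\psi,\chi(\psi),z,\rho(z))$ and delete that set from $U$. At most $n+1$ records are made.

Suppose that $U$ becomes empty. On input $x$, guess a record $(\psi,j,z,\rho(z))$ and a table $\phi$ with $\phi_j=x$. Accept if $\mathcal A(\psi,\mathrm{wt}(j),\phi)=z$ and $\mathcal B(\psi,\mathrm{wt}(j),\phi,\rho(z))=0$. By hypothesis 2, this accepts exactly when $\chi(x)=0$, and we are done.

We may therefore assume that $U$ is nonempty and that every set $\Pi(\psi,\chi(\psi),z)$ has density less than $1/2$ in $U$.

*Step 2.* An *eliminator of arity $u$* is a relation $E(\psi,j)$, between $u$-tuples of formulas and strings $j\in\{0,1\}^u$, with two properties: $E(\psi,\chi(\psi))$ never holds, and for every $\psi$ there is a $j$ for which $E(\psi,j)$ holds. We show that some eliminator of arity $t$ has a nondeterministic circuit of polynomial size.

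Fix $\psi$, and let $h=\lfloor t/2\rfloor$. Among the tables with all entries in $U$, at least a $2^{-(s+1)}$ fraction give the same value $z=\mathcal A(\psi,h,\phi)$. Each such table has $\phi_j\in\Pi(\psi,j,z)$ for every $j$ of weight $h$. Therefore
$$\prod_{j:\ \mathrm{wt}(j)=h}\frac{|\Pi(\psi,j,z)\cap U|}{|U|}\ \ge\ 2^{-(s+1)}.$$
There are at least $3(s+1)$ factors, so one of them is at least $2^{-1/3}>3/4$.

There are at most $2^{nt+t+s+1}$ sets $\Pi(\psi,j,z)$. By Hoeffding's inequality, there is a multiset $V$ of $O(nt+s)$ elements of $U$ such that each of these sets has density in $V$ within $1/8$ of its density in $U$. Let $E_t(\psi,j)$ hold if, for some $z$, the set $\Pi(\psi,j,z)$ has density at least $5/8$ in $V$. By Step 1 and the preceding paragraph, $E_t$ is an eliminator. With $V$ built in, it has a nondeterministic circuit of polynomial size.

*Step 3.* Given an eliminator $E_u$ with $u\ge1$, we either finish the proof or lower the arity. Say that a formula $x$ *settles* a $(u-1)$-tuple $y$ if $E_u((y,x),(j',\chi(x)))$ holds for some $j'$. Any such $j'$ differs from $\chi(y)$.

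Start with the set $\mathcal Y$ of all $(u-1)$-tuples. As long as $\mathcal Y$ is nonempty and some $x$ settles at least a quarter of it, record $(x,\chi(x))$ and delete the tuples that $x$ settles. At most $O(nu)$ records are made.

If $\mathcal Y$ becomes empty, let $E_{u-1}(y,j')$ hold when $E_u((y,x),(j',\chi(x)))$ holds for some recorded $x$. This is an eliminator of arity $u-1$. Its circuit guesses a record and runs one copy of the circuit for $E_u$, so the size grows only by an additive polynomial.

Otherwise every $x$ settles less than a quarter of the remaining set $\mathcal Y$. By Hoeffding's inequality, there is a multiset $\mathcal Y'$ of $O(n)$ tuples, less than half of which is settled by any one $x$. We claim that $\chi(x)=0$ if and only if more than half of the $y\in\mathcal Y'$ satisfy
$$E_u((y,x),(j',1))\ \text{ for some }j'.\tag{4}$$
If $\chi(x)=1$, then (4) says that $x$ settles $y$, so it holds for less than half. If $\chi(x)=0$, take any $y$ that $x$ does not settle. Some string is eliminated for $(y,x)$, and its last bit cannot be $0$, so (4) holds. This proves the claim, and the claim gives the required circuit.

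No eliminator has arity $0$. Hence the second case occurs after fewer than $t$ reductions of the arity. ∎

### 4.3 The proof of Theorem 2

Suppose that Directed Multicut on acyclic unit-capacity networks has an $\alpha$-approximate kernel of size $(p+k)^{O(1)}$, where $\alpha(p)=2^{\log^{1-\epsilon}p}$. We must show that $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

**Proof of Theorem 2.** We verify the hypotheses of Lemma 7. Let $t=\lceil d\log n\rceil$, for a constant $d$ to be chosen last, and let $r=\lceil\log t\rceil$. Choose a prime $q$ with
$$\log^{1-\epsilon/2}n\ \le\ \log q\ \le\ 1+\log^{1-\epsilon/2}n .$$
Then $\binom{2r}{r}\ge t$ and $q^r=n^{o(1)}$.

Let $(\psi,h,\phi)$ be given. For each type $\omega$, consider the statement:

> There is an address $j'$ of weight $h$ such that $\omega\notin S_{j'}$ and $\psi_l$ is satisfiable whenever $j'_l=1$.

This is an NP statement, so by the Cook–Levin theorem (see [20]) it can be written as a formula $\xi_\omega$. We pad all the $\xi_\omega$ and all the $\phi_j$ to a common length $n'\ge n$. For large $n$, this length is bounded by a polynomial in $n$ that does not depend on $d$.

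Apply Lemma 6 with $\epsilon/4$, length $n'$, and $\Gamma=q^2$, obtaining $m$ and $\theta$. We regard each network $H(x)$ as a gadget whose entries are its sources and whose exits are its sinks. Let $G$ be the addressing network with $w=q^2\theta$, in which the root station of type $\omega$ has gadget $H(\xi_\omega)$, and each leaf station at node $j$ has gadget $H(\phi_j)$. Set
$$p=\Big\lfloor\frac{\sigma Rw}{3r}\Big\rfloor,$$
and give the links capacity $p+1$. A circuit of polynomial size computes $G$, in its unit-capacity form, from $(\psi,h,\phi)$.

The quantities $q$, $\sigma$, and $T$ are $n^{o(1)}$. Hence, for large $n$, the budget $p$ and the number $k=DR$ of commodities are at most $n^{d_0}$, where $d_0$ depends only on $\epsilon$.

**Claim.** *Let $j=\chi(\psi)$ and $h=\mathrm{wt}(j)$. If $\chi(\phi_j)=1$, then $C(G)\le p/\alpha(p)$. If $\chi(\phi_j)=0$, then $C(G)>p$.*

**Proof of Claim.** The only address of weight $h$ whose ones all mark satisfiable formulas is $j$. So $\xi_\omega$ is satisfiable exactly when $\omega\notin S_j$.

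Suppose that $\chi(\phi_j)=1$. We delete the following arcs:

* a minimum multicut in each of the $R$ used copies of the root station of each type outside $S_j$;
* the junction arcs in part 1 of Lemma 5;
* a minimum multicut in each of the $4R$ copies of the leaf station at $j$ of each type in $S_j$.

By Lemma 5, these arcs form a multicut of $G$. Their capacity is at most
$$q\sigma R\theta+4tq\sigma R\theta+4\sigma R\theta\ \le\ 9tq\sigma R\theta\ \le\ \frac{28rt}{q}\,p .$$
Since $\alpha(p)\le2^{(d_0\log n)^{1-\epsilon}}\le q/(28rt)$ for large $n$, the first assertion follows.

Now suppose that $\chi(\phi_j)=0$, and let $Y$ be a multicut. If $Y$ contains a link, then $c(Y)>p$, so assume that it contains none. Consider the $\sigma mR$ commodities with type in $S_j$. For each of them, $Y$ must separate its entry from its exit in some copy on its itinerary towards $j$.

These itineraries contain $\sigma R$ root copies and at most $4\sigma R$ leaf copies. Each such copy comes from an unsatisfiable formula and is used by at most one commodity of each index. Let $Y_1$ be the part of $Y$ inside these copies. By Lemma 6 and $w=\Gamma\theta$, they account for at most
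$$5\sigma R\cdot\frac m{10}+\frac{m\,c(Y_1)}{w}$$
of the commodities. By part 2 of Lemma 5, the junction arcs in $Y\setminus Y_1$ account for at most $rm\,c(Y\setminus Y_1)/w$ more. Therefore
$$\sigma mR\ \le\ \frac{\sigma mR}{2}+\frac{rm\,c(Y)}{w},$$
and $c(Y)\ge\sigma Rw/(2r)>p$. This proves the claim.

Let $\mathcal A$ construct $(G,p)$ and run the first algorithm of the kernel. Its output has length at most $s=n^{d_1}$, for an integer $d_1$ that does not depend on $d$. Let $\mathcal B$ run the second algorithm on the reply, and output $1$ exactly when the result is a multicut of capacity at most $p$. The claim gives hypothesis 2 of Lemma 7.

Finally, choose $d=d_1+1$. Then $\binom t{\lfloor t/2\rfloor}\ge2^t/(t+1)\ge3(s+1)$ for large $n$, and Lemma 7 completes the proof. ∎

## 5 Further remarks

For the networks in Theorem 1, a list of all the values $C(G_I)$ takes $O(2^k\log k)$ bits. We do not know whether constant quality requires $2^{k^{\Omega(1)}}$ bits. The only source of the term $\sqrt{\log k}$ is Lemma 4. A set system with analogous properties, in which the numbers of types and of sets are polynomial in $t$, would give such a bound.

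Theorem 2 concerns a single call to an exact solver. It does not exclude an algorithm that makes several adaptive calls on small instances.

The theorems also say nothing about symmetric multicuts or directed feedback sets. Our cheap multicuts leave paths from the source of one commodity to the sink of another, and those paths may form cycles once each sink is joined back to its source.

## References

[1] A. Amir, R. Beigel, and W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation* 186, 2003.

[2] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *Proc. STACS*, 1990.

[3] G. Bodwin, G. Hoppenworth, and O. Trabelsi. Bridge girth: a unifying notion in network design. arXiv:2212.11944, 2022.

[4] G. Bodwin and L. Samborska. Improved upper bounds for the directed flow-cut gap. arXiv:2604.03412, 2026.

[5] J. Cheriyan, H. Karloff, and Y. Rabani. Approximating directed multicuts. In *Proc. FOCS*, 2001. Also *Combinatorica* 25, 2005.

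[6] R. Chitnis and A. E. Feldmann. FPT inapproximability of directed cut and connectivity problems. In *Proc. IPEC*, 2019.

[7] J. Chuzhoy. On vertex sparsifiers with Steiner nodes. In *Proc. STOC*, 2012.

[8] J. Chuzhoy and S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *Journal of the ACM* 56(2), 2009.

[9] H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM* 61(4), 2014.

[10] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics* 20, 2006.

[11] M. Cygan, S. Kratsch, M. Pilipczuk, M. Pilipczuk, and M. Wahlström. Clique cover and graph separation: new incompressibility results. *ACM Transactions on Computation Theory* 6(2), 2014.

[12] L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences* 77, 2011.

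[13] A. Gupta. Improved results for directed multicut. In *Proc. SODA*, 2003.

[14] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *Proc. SODA*, 2003.

[15] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *Proc. STOC*, 2000.

[16] S. Kratsch and M. Wahlström. Representative sets and irrelevant vertices: new tools for kernelization. *Journal of the ACM* 67(3), 2020. arXiv:1111.2195.

[17] F. T. Leighton and A. Moitra. Extensions and limits to vertex sparsification. In *Proc. STOC*, 2010.

[18] D. Lokshtanov, F. Panolan, M. S. Ramanujan, and S. Saurabh. Lossy kernelization. In *Proc. STOC*, 2017.

[19] M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing* 24, 1995.

[20] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[21] M. Wahlström. Quasipolynomial multicut-mimicking networks and kernels for multiway cut problems. *ACM Transactions on Algorithms* 18(2), 2022.

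[22] Polynomial-size multicut-mimicking networks and polynomial kernels for Edge Multiway Cut and Edge Multicut. arXiv:2612.22821, 2026.
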